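\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lead}{lead}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}
\begin{frontmatter}

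\title{Index Reduction for High Order Singular Systems of Difference
Equations without Constant Rank Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear singular difference equations (SiDEs) of any order $k$ with
time-varying, possibly rectangular coefficients. Linh and Phi reduced second
order SiDEs to a \emph{strangeness-free form} under constant rank assumptions
in every reduction step. We prove that no assumption on the coefficients is
needed, once the block sizes and the finite number of shifts of the
inhomogeneity are allowed to depend on time. Moreover, a single reduction
minimizes the number of shifts at all times. If $\ell\le\infty$ is the supremum
of these minimal numbers, then the number $\mu\le\infty$ of steps in any run of
the index reduction algorithm satisfies $\ell/k\le\mu\le\ell+k-1$. Under the
constant rank assumptions, $\ell\le k(m-1)$ for a system of $m$ equations. All
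three bounds are sharp. We also obtain assumption-free forms for descriptor
systems and for SiDEs on the whole time axis.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the discrete-time descriptor system of order
$k\ge1$
\begin{equation}\label{desc}
\sum_{j=0}^k A^{(j)}_n x(n+j)+D_nu(n)=f(n),\qquad n\ge0,
\end{equation}
and the associated singular difference equation (SiDE)
\begin{equation}\label{side}
(Lx)(n):=\sum_{j=0}^k A^{(j)}_n x(n+j)=f(n),\qquad n\ge0,
\end{equation}
with initial conditions
\begin{equation}\label{ic}
x(0)=x_0,\ \dots,\ x(k-1)=x_{k-1}.
\end{equation}
The coefficients $A^{(j)}_n\in\R^{m,d}$ and $D_n\in\R^{m,d_u}$ are arbitrary
sequences of real matrices.

Such systems contain hidden constraints, which appear only when equations at
different times are combined. The algebraic approach of Kunkel and Mehrmann
\cite{KM} exposes them by passing to a \emph{strangeness-free form}. It was
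developed for high order continuous-time systems in \cite{MS}, for first order
SiDEs in \cite{Bru}, and for second order SiDEs by Linh and Phi \cite{LP}. The
form is also the starting point of the stability theory in \cite{LNT}.

The main result of \cite{LP}, Theorem~3.8 there, concerns $k=2$. If five
constant rank conditions hold in every step of an index reduction algorithm,
then the algorithm stops after $\mu$ steps at an equivalent strangeness-free
system, which involves at most $f(n),\dots,f(n+2\mu)$. The number $\mu$ is
called the strangeness-index. The difference array version
\cite[Theorem~5.6]{LP} avoids the stepwise conditions, but it presupposes
unique solvability and that a strangeness-free form can be extracted from an
array of fixed level. The conclusion of \cite{LP} names the rank conditions as
a limitation and leaves the two-way case $n\in\Z$ open.

Several related theories are available. Row reduction of difference operators
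\cite{Abr,BCL} takes the coefficients from a field or an integral domain, and
so does not cover arbitrary sequences. The solution theory of switched singular
systems \cite{ALTT,ST} treats first order systems under conditions of index-one
type. General row-finite systems have echelon forms with rightmost pivots, see
\cite{Par} and the references there. Closest to our method is Forney's theory
of shortest bases \cite{For}. Applied to the span of the left-hand sides of
\eqref{side}, it gives generators with independent leading coefficients. We
borrow its greedy selection and its predictable degree property. The echelon
forms and shortest bases do not say which values of $f$ enter each reduced
equation, or how this is related to the strangeness-index.

Our aim is to remove the hypotheses from the theorem of \cite{LP} and to replace
its estimate $2\mu$ by the exact value. The results are as follows.
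\begin{enumerate}
\item[i)] Every SiDE \eqref{side} is equivalent to a strangeness-free one with
time-dependent block sizes, whose right-hand side at time $n$ involves only
$f(n),\dots,f(n+\ell_n)$. The number $\ell_n$ is finite and is the least
possible (Theorem~\ref{main}). It may be unbounded in $n$.
\item[ii)] The algorithm of \cite{LP}, run without rank assumptions, terminates
exactly when $\ell:=\sup_n\ell_n$ is finite, and
$\ell/k\le\mu\le\ell+k-1$. Every pair of positive integers $(\mu,\ell)$ in this
range occurs (Theorem~\ref{index}).
\item[iii)] Under the constant rank assumptions $\ell\le k(m-1)$, and this is
sharp (Theorem~\ref{periodic}). In contrast, for square switched systems that
are solvable for all $f$ and have finite $\ell$ under every switching, the
largest possible $\ell$ is exponential in $d$ for fixed $k$
(Theorem~\ref{switched}).
\end{enumerate}

Section~\ref{pre} introduces the transformations that we use.
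Section~\ref{sec3} contains the main theorem and its consequences, among them
the two-way case. Section~\ref{sec4} treats descriptor systems and feedback.
Section~\ref{sec5} deals with difference arrays and the index bounds, and it is
followed by a short conclusion.

\section{Preliminaries}\label{pre}

We begin with two difficulties that appear when the rank assumptions are
dropped.

\begin{example}\label{ex1}
Consider $a_nx(n+2)+x(n)=f(n)$, where $a_n=0$ if $n$ is a perfect square and
$a_n=1$ otherwise. This SiDE is equivalent to
\[
x(n)=f(n)-f(n+2)+\dots\pm f(N),
\]
where $N\ge n$ is the first square with the parity of $n$. The number of shifts
is finite at each time but unbounded, so no difference array of fixed level
suffices. Infinitely many simultaneous row operations are needed, and these can
destroy information. For instance, if each equation $0=f(n)$ is replaced by
$0=f(n)-f(n+1)$, then every constant $f$ becomes compatible.
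\end{example}

From here through Theorem~\ref{main}, the time set $\TT$ is $\N_0$ or $\Z$, and
the sizes may vary: $A^{(j)}_n\in\R^{m_n,d_{n+j}}$ with $m_n,d_n\ge0$. This
generality is used in the proofs of Corollary~\ref{twoway} and
Theorem~\ref{descthm}. Terms with a time index outside $\TT$ are omitted.

A \emph{multiplier} is a finitely supported sequence $p=(p_n)_{n\in\TT}$ of row
vectors $p_n\in\R^{1,m_n}$. It produces from \eqref{side} the scalar equation
\[
\sum_t(pL)_t\,x(t)=pf,\qquad
(pL)_t:=\sum_{j=0}^kp_{t-j}A^{(j)}_{t-j},\qquad pf:=\sum_np_nf(n).
\]
Let $\cV$ be the space of multipliers. We write $\cV_{\ge n}$ and $\cV_{[n,N]}$
for the subspaces of those supported in $[n,\infty)$ and in $[n,N]$. The
\emph{leading time} $\lead p$ is the largest $t$ with $(pL)_t\ne0$. If $pL=0$,
we call $p$ \emph{null} and put $\lead p=-\infty$. Clearly,
\begin{equation}\label{null}
p\in\cV_{\ge n}\ \text{ and }\ \lead p<n\quad\Longrightarrow\quad pL=0 .
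\end{equation}

A \emph{forward matrix} is an operator
$(Pf)(n)=\sum_{i\ge0}P_{n,i}f(n+i)$ with $P_{n,i}\in\R^{m_n,m_{n+i}}$, where
the sum is finite for each $n$. Its $m_n$ \emph{rows at time $n$} are
multipliers in $\cV_{\ge n}$. For such a row $b$, we call $b_n$ its
\emph{head}, and we say that $b$ \emph{uses at most $s$ shifts} if
$b\in\cV_{[n,n+s]}$. The \emph{order} of $b$, and of the equation it produces,
is $\lead b-n$. Null rows are given the order $-1$.

\begin{definition}
A forward matrix $P$ is \emph{admissible} if all $P_{n,0}$ are nonsingular and
every multiplier is a finite linear combination of rows of $P$.
\end{definition}

By the second part of the next lemma, on $\N_0$ this notion covers every
equivalent reformulation with the same number of equations that uses present and
future values of $f$.

\begin{lem}\label{adm}
i) If $P$ is admissible, then its rows form a basis of $\cV$, and its rows at
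times $\ge n$ form a basis of $\cV_{\ge n}$. For every $f$, the systems $Lx=f$
and $PLx=Pf$ have the same solutions.

ii) Let $\TT=\N_0$, let $P$ be a forward matrix, and let $\hat L$ be a linear
difference operator. If $Lx=f$ and $\hat Lx=Pf$ have the same solutions for
every $f$, then $\hat L=PL$ and $P$ is admissible.
\end{lem}

\begin{proof}
i) Take a nontrivial combination of rows, and let $n$ be the earliest time of a
row that occurs. The component of the combination at time $n$ is nonzero,
because $P_{n,0}$ is nonsingular. This proves both claims about bases. If
$P(Lx-f)=0$, then $p(Lx-f)=0$ for all $p\in\cV$, so $Lx=f$. The converse is
obvious.

ii) Taking $f=Lx$ gives $\hat L=PL$. Taking $x=0$ shows that $Pf=0$ implies
$f=0$. Every linear functional on $\cV$ has the form $p\mapsto pf$, so the rows
of $P$ span $\cV$. After truncation to the times $0,\dots,N$, the rows of the
corresponding square, block triangular section of $P$ therefore span
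$\cV_{[0,N]}$. Hence its diagonal blocks $P_{n,0}$ are nonsingular.
\end{proof}

\section{Strangeness-free forms of high order SiDEs}\label{sec3}

For a system of order at most $k$ and $0\le j\le k$, let $\Lambda_{n,j}$ be the
coefficient matrix of $x(n+j)$ in the equations at time $n$ that have order
exactly $j$.

\begin{definition}\label{sfree}
The system is in \emph{strangeness-free form} if
\[
\Lambda_t:=\m{\Lambda_{t-k,k}^T&\cdots&\Lambda_{t-1,1}^T&\Lambda_{t,0}^T}^T
\]
has full row rank for every $t\in\TT$. An admissible $P$ is a \emph{reduction}
of \eqref{side} if $PLx=Pf$ has order at most $k$ and is in strangeness-free
form.
\end{definition}

For $k=2$, $\Lambda_{n+2}$ is the matrix
$[\hat A_{n,1}^T\ \hat B_{n+1,2}^T\ \hat C_{n+2,3}^T]^T$ of
\cite[Definition~3.3]{LP}. We let the block sizes depend on $n$, and we impose
the rank condition at $t=0,1$ as well.

For $s\ge0$ and $-1\le j\le k$ define the subspaces of $\R^{1,m_n}$
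\begin{equation}\label{E}
\cE^s_{n,j}:=\{p_n:\ p\in\cV_{[n,n+s]},\ \lead p\le n+j\},\qquad
\cE_{n,j}:=\bigcup_{s\ge0}\cE^s_{n,j},
\end{equation}
and put $\cE_{n,-2}=\cE^{-1}_{n,j}=\{0\}$. Thus $\cE^s_{n,j}$ consists of those
combinations of the equations at time $n$ that can be brought to order at most
$j$ with the help of the next $s$ times. These spaces increase with $s$ and $j$,
and $\cE^0_{n,k}=\R^{1,m_n}$. Since their dimension is at most $m_n$, the number
\begin{equation}\label{ln}
\ell_n:=\min\{s\ge0:\ \cE^s_{n,j}=\cE_{n,j}\text{ for all }j\}
\end{equation}
is finite.

\begin{lem}\label{crit}
Let $P$ be admissible, with all rows of order at most $k$. The following are
equivalent.
\begin{enumerate}
\item[a)] $P$ is a reduction.
\item[b)] Every multiplier $p$ is a combination of rows $b$ of $P$ with
$\lead b\le\lead p$.
\item[c)] For all $n$ and $-1\le j\le k$, the heads of the rows at time $n$ of
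order at most $j$ span $\cE_{n,j}$.
\end{enumerate}
\end{lem}

\begin{proof}
a)$\Rightarrow$b). Expand $p\neq0$ in the rows of $P$, and let $t$ be the
largest leading time that occurs. If $t>-\infty$, then $(pL)_t$ is a nontrivial
combination of the rows of $\Lambda_t$. It is nonzero, so $\lead p=t$.

b)$\Rightarrow$c). The heads in question lie in $\cE_{n,j}$. Conversely, let
$p\in\cV_{\ge n}$ and $\lead p\le n+j$. By b) and Lemma~\ref{adm}, the unique
expansion of $p$ contains only rows at times $\ge n$ with leading time at most
$n+j$. Now take the component at time $n$.

c)$\Rightarrow$a). Suppose that the rows of $\Lambda_t$ are dependent. Then a
nontrivial combination $p$ of rows with leading time $t$ has $\lead p<t$. Let
$n$ be the earliest time of a row that occurs, and put $j=t-n$. Then
$p_n\in\cE_{n,j-1}$, so by c) it is a combination of heads of rows of order
less than $j$. It is also a nontrivial combination of heads of rows of order
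$j$. This contradicts the nonsingularity of $P_{n,0}$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Consider the SiDE \eqref{side} on $\TT=\N_0$ or $\TT=\Z$, with arbitrary
coefficients. It has a reduction $P$. Hence, for every $f$, it has the same
solution set as a system in strangeness-free form
\begin{equation}\label{form}
\sum_{j=0}^k\hat A^{(j)}_nx(n+j)=\sum_{i=0}^{\ell_n}P_{n,i}f(n+i),
\qquad n\in\TT,
\end{equation}
with $\ell_n$ given by \eqref{ln}. Moreover, the following assertions hold.
\begin{enumerate}
\item[i)] Every reduction has exactly
$r_{n,j}:=\dim\cE_{n,j}-\dim\cE_{n,j-1}$ rows of order $j$ at time $n$, for
$-1\le j\le k$.
\item[ii)] In every reduction, the number of these rows that use at most $s$
shifts is at most
\[
\dim(\cE^s_{n,j}+\cE_{n,j-1})-\dim\cE_{n,j-1}.
\]
The reduction $P$ attains this bound for all $n,j,s$ simultaneously.
\item[iii)] If all rows at time $n$ of some reduction use at most $s\ge0$
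shifts, then $s\ge\ell_n$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Construction.} For each $n$, each $j=-1,\dots,k$ and each
$s=0,\dots,\ell_n$, choose vectors in $\cE^s_{n,j}$ whose classes form a basis
of
\[
(\cE^s_{n,j}+\cE_{n,j-1})/(\cE^{s-1}_{n,j}+\cE_{n,j-1}).
\]
For each chosen vector take a multiplier $b\in\cV_{[n,n+s]}$ that has this head
and satisfies $\lead b\le n+j$. These multipliers are the rows of $P$ at time
$n$. The order of $b$ is exactly $j$. For $j\ge0$ this holds because
$b_n\notin\cE_{n,j-1}$, and for $j=-1$ it follows from \eqref{null}. By
construction, the rows at time $n$ have two properties:
\begin{enumerate}
\item[(P1)] the heads of those of order at most $j$ form a basis of
$\cE_{n,j}$;
\item[(P2)] the heads of the null rows that use at most $s$ shifts span
$\cE^s_{n,-1}$, for every $s\ge0$.
\end{enumerate}
By (P1) with $j=k$, there are $m_n$ rows at time $n$ and $P_{n,0}$ is
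nonsingular.

\emph{The rows span $\cV$.} Let $p\in\cV_{\ge n}$, and fix $t\ge n$ with
$\lead p\le t$. Then $p_n\in\cE_{n,j}$ for $j=\min\{k,t-n\}$. By (P1), we can
subtract a combination of rows at time $n$ with leading time at most $t$ so as
to cancel $p_n$. The remainder lies in $\cV_{\ge n+1}$, and its leading time is
still at most $t$. Repeating this at the times $n+1,\dots,t$, we reach a
remainder $p'\in\cV_{\ge t+1}$, which is null by \eqref{null}.

If $p'\ne0$, let $p'\in\cV_{[n',N]}$. Then $p'_{n'}\in\cE^{N-n'}_{n',-1}$. By
(P2), we can cancel this component with null rows that lie in $\cV_{[n',N]}$.
The new remainder is null and lies in $\cV_{[n'+1,N]}$. The right end $N$ does
not move, so the remainder vanishes after at most $N-n'+1$ such steps.

Thus $P$ is admissible. By (P1) and Lemma~\ref{crit} it is a reduction, and
Lemma~\ref{adm} gives the equality of the solution sets.

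\emph{Invariance and minimality.} Take any reduction. By Lemma~\ref{crit}\,c),
the heads of its rows of order $j$ at time $n$ form a basis of $\cE_{n,j}$
modulo $\cE_{n,j-1}$. This proves i). If such a row uses at most $s$ shifts,
its head lies in $\cE^s_{n,j}$. This gives the bound in ii), which $P$ attains
by construction. If all rows at time $n$ use at most $s$ shifts, then
Lemma~\ref{crit}\,c) gives $\cE_{n,j}\subseteq\cE^s_{n,j}$ for all $j$, which
is iii).
\end{proof}

Choosing the null rows as short as possible is what prevents the loss of
information seen in Example~\ref{ex1}. From now on $m$ and $d$ are constant and,
unless stated otherwise, $\TT=\N_0$.

\begin{example}\label{ex2}
Consider $E_nx(n+k)+x(n)=f(n)$ with $E_n\in\R^{d,d}$, and put
\[
\Pi_{n,i}=E_nE_{n+k}\cdots E_{n+(i-1)k}.
\]
Here $(pL)_t=p_{t-k}E_{t-k}+p_t$, so the only null multiplier is $0$. Let
$p\in\cV_{\ge n}$. The condition $\lead p<n+k$ forces
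$p_{n+ik}=(-1)^ip_n\Pi_{n,i}$ for all $i\ge1$. Conversely, these equalities
give $\lead p\le n$ if the other components vanish. Hence, for $0\le j<k$, the
space $\cE^s_{n,j}$ is the left kernel of $\Pi_{n,\lfloor s/k\rfloor+1}$. So
$\ell_n=k(i-1)$, where $i\ge1$ is the first index at which $\rank\Pi_{n,i}$
attains its minimum.
\end{example}

The solvability analysis now needs no hypotheses either.

\begin{corollary}\label{solv}
The SiDE \eqref{side} is solvable if and only if $bf=0$ for every null row $b$
of a reduction. In this case, the initial condition \eqref{ic} is consistent if
and only if it satisfies the equations of \eqref{form} with leading time at
most $k-1$. The corresponding solution is unique if and only if
$\sum_{j=0}^kr_{t-j,j}=d$ for all $t\ge k$.
\end{corollary}

\begin{proof}
The null equations read $0=bf$. The equations with leading time $t$ prescribe
$\Lambda_tx(t)$ in terms of $f$ and earlier values of $x$. As $\Lambda_t$ has
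full row rank $\sum_jr_{t-j,j}$, they can be solved for $x(t)$ whatever the
earlier values are. They determine $x(t)$ exactly when this rank is $d$.
\end{proof}

Next we show that the block sizes are complete invariants, in analogy with the
Bruhat decomposition of a matrix. A \emph{causal change of variables} is a
substitution $x=Q\xi$, where $x(t)=\sum_{i=0}^tQ_{t,i}\xi(i)$ and all $Q_{t,t}$
are nonsingular.

\begin{corollary}
Let $L$ and $L'$ be as in \eqref{side}, with the same $k,m,d$. Then $L'=PLQ$
for an admissible $P$ and a causal change of variables $Q$ if and only if $L$
and $L'$ have the same numbers $r_{n,j}$.
\end{corollary}

\begin{proof}
The admissible matrices are the automorphisms $p\mapsto pP$ of $\cV$ that map
each $\cV_{\ge n}$ onto itself. So they form a group, as do the matrices $Q$.
Multiplication by $Q$ preserves the last nonzero position of a finitely
supported row sequence. If $L'=PLQ$, the leading time of $p$ for $L'$ therefore
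equals that of $pP$ for $L$. Hence $\cE'_{n,j}P_{n,0}=\cE_{n,j}$, and the
numbers agree.

Conversely, take a reduction of $L$, with the rows at each time sorted by
order. Complete $\Lambda_t$ to a nonsingular matrix by rows $\Gamma_t$. Let
$\xi(t)$ consist of the left-hand sides of the equations with leading time $t$,
followed by $\Gamma_tx(t)$. This defines a causal change of variables. After it,
each non-null equation prescribes one component of $\xi$, in a pattern that
depends only on the $r_{n,j}$. So $L$ and $L'$ have the same normal form.
\end{proof}

Applying Theorem~\ref{main} twice gives the two-way case. For $f=0$ the
resulting form is a shortest basis in the sense of \cite{For}.

\begin{corollary}\label{twoway}
Consider \eqref{side} on $\TT=\Z$ with arbitrary coefficients. There is a basis
of $\cV$ whose equations $bLx=bf$, which together are equivalent to
\eqref{side}, have the following properties.
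\begin{enumerate}
\item[i)] Each equation involves at most $k+1$ consecutive values of $x$.
\item[ii)] For every $t$, the coefficients of $x(t)$ in the equations with last
unknown $x(t)$ are linearly independent. So are those in the equations with
first unknown $x(t)$.
\end{enumerate}
The SiDE is solvable if and only if $bf=0$ for all null $b$ in this basis. In
that case, values $x(\alpha),\dots,x(\beta)$ with $\beta-\alpha\ge k-1$ extend
to a solution on $\Z$ if and only if they satisfy the finitely many non-null
equations that involve no other unknowns.
\end{corollary}

\begin{proof}
Take a reduction and set its null rows aside. Put $y(n)=x(-n)$, and assign the
equations with leading time $t$ to the new time $n=-t$. This gives a SiDE for
$y$ of order at most $k$, in which the coefficient of $y(n)$ at time $n$ is
$\Lambda_{-n}$. Apply a reduction $P'$ to it. That coefficient becomes
$P'_{n,0}\Lambda_{-n}$, which has full row rank. This is the first condition in
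ii), and the strangeness-free form in $y$ is the second. By Lemma~\ref{adm},
$P'$ only changes the basis of the span of the non-null rows. Together with the
null rows we thus have the required basis.

By the first condition in ii), the non-null equations inside $[\alpha,\beta]$
have a solution. By i), every other non-null equation either ends after $\beta$
and involves only times $\ge\alpha$, or begins before $\alpha$ and involves only
times $\le\beta$. By ii), the former can be solved by forward recursion and the
latter by backward recursion, starting from any values in the window.
\end{proof}

\section{Regularization of high order descriptor systems}\label{sec4}

For \eqref{desc}, the reduced equations at time $n$ should contain no future
inputs. We achieve this by ordering the unknowns so that $u(n)$ lies between
$x(n+k-1)$ and $x(n+k)$. The following theorem removes the rank assumptions
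from \cite[Theorem~4.7]{LP}.

\begin{thm}\label{descthm}
Consider \eqref{desc} with arbitrary coefficients. There is an admissible $P$
that transforms it into an equivalent system whose equations at time $n$ involve
no unknowns other than $x(n),\dots,x(n+k)$ and $u(n)$, and consist of
\begin{enumerate}
\item[a)] $\rho_{n,k}$ equations of order $k$ in $x$;
\item[b)] $\varphi_n$ equations without $x(n+k)$, in which the coefficient
matrix of $u(n)$ has full row rank;
\item[c)] $\rho_{n,j}$ equations of order $j$ without input, for $0\le j<k$;
\item[d)] $v_n$ equations with zero left-hand side.
\end{enumerate}
For every $t$, the matrix $\Lambda_t$ formed from the equations a) and c) has
full row rank. All admissible matrices with these properties give the same
numbers $\rho_{n,j},\varphi_n,v_n$, and one of them minimizes the number of
shifts at all times simultaneously.
\end{thm}

\begin{proof}
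Put $z(2t)=x(t)$ and $z(2n+2k-1)=u(n)$, and let the remaining $z(i)$ have size
zero. Place the $n$th equation of \eqref{desc} at time $2n$, and place no
equations at odd times. This is a SiDE of order $2k$ for $z$, with the same
multipliers and admissible matrices as \eqref{desc}.

A row at time $2n$ combines original equations at times $\ge n$. It can
therefore contain $u(i)$ only for $i\ge n$. If its order is at most $2k$, then
also $2i+2k-1\le2n+2k$, so $i=n$. The possible orders are thus $2k$, $2k-1$,
$2j$ with $0\le j<k$, and $-1$. They correspond to a), b), c) and d).
Definition~\ref{sfree} at even times is the rank condition on $\Lambda_t$, and
at odd times it is the rank condition in b). So the matrices described in the
theorem are exactly the reductions of the SiDE for $z$, and Theorem~\ref{main}
applies.
\end{proof}

Fix a form as in Theorem~\ref{descthm} and insert a feedback
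$u(n)=\sum_{j=0}^{k-1}F_{n,j}x(n+j)$. We call the feedback \emph{regularizing}
if a pointwise nonsingular scaling, with no further shifts, brings the result
to a strangeness-free form that has $v_n$ null equations at each time $n$ and
square leading matrices for all $t\ge k$. By Corollary~\ref{solv}, the closed
loop is then solvable whenever \eqref{desc} has a solution $(x,u)$, and its
consistent initial value problems have unique solutions.

\begin{thm}\label{feedback}
Put $\gamma_t=d-\sum_{j=0}^k\rho_{t-j,j}$. A regularizing feedback exists if and
only if
\begin{equation}\label{hall}
\begin{aligned}
\sum_{n=\alpha}^{\beta}\varphi_n&\le\sum_{t=\alpha}^{\beta+k-1}\gamma_t
&&\text{for all }0\le\alpha\le\beta,\\
\sum_{t=\alpha}^{\beta}\gamma_t&\le\sum_{n=\alpha-k+1}^{\beta}\varphi_n
&&\text{for all }k\le\alpha\le\beta .
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Form a bipartite graph with $\varphi_n$ left vertices labelled $n$ and
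$\gamma_t$ right vertices labelled $t$. Join two vertices if $n\le t\le n+k-1$.
We claim that a regularizing feedback exists if and only if some matching covers
all left vertices and all right vertices with label $t\ge k$.

Suppose that such a matching exists. Identify the left vertices with the
equations b). Identify the right vertices labelled $t$ with $\gamma_t$ rows $e$
that complete $\Lambda_t$ to a nonsingular matrix. By the rank condition in b),
we can choose the $F_{n,j}$ so that the left-hand side of each equation b)
becomes $e\,x(t)$, where $e$ is its partner. The leading coefficients in a) and
c) do not change, so this feedback is regularizing.

Conversely, let $\rho'_{n,j}$ be the block sizes of the scaled closed loop of a
regularizing feedback. Consider all combinations of the closed-loop equations at
time $n$ that have order at most $j$. Their coefficients of $x(n+j)$ form a
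space of dimension $\rho'_{n,j}$. Hence
$\delta_{n,j}:=\rho'_{n,j}-\rho_{n,j}$ is nonnegative, and it vanishes for
$j=k$. Counting equations gives $\sum_j\delta_{n,j}=\varphi_n$. The rank
condition gives $\sum_j\delta_{t-j,j}\le\gamma_t$, with equality for $t\ge k$.
Matching $\delta_{n,j}$ vertices labelled $n$ to vertices labelled $n+j$ proves
the claim.

We now use two classical facts on bipartite graphs with finite degrees, see
\cite{Mir}. By M.~Hall's theorem, a set of vertices on one side can be covered
by a matching if and only if each of its finite subsets has at least as many
neighbours as elements. By the linking theorem, if a set on the left and a set
on the right can each be covered, then one matching covers both.

Hall's conditions, applied to all vertices of one side with labels in
$[\alpha,\beta]$, imply \eqref{hall}. For the converse, take a finite set of
left vertices. The union of their intervals $[n,n+k-1]$ splits into disjoint
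maximal intervals $[\alpha,\beta+k-1]$, and the vertices that contribute to one
of these have labels in $[\alpha,\beta]$. Summing the first inequality of
\eqref{hall} over these intervals gives Hall's condition. Right vertices with
labels $\ge k$ are treated in the same way.
\end{proof}

\begin{rmk}
For constant block sizes, \eqref{hall} reduces to $\varphi=\gamma_k$, that is,
to $d=m-v$. This is the condition in \cite[Corollary~4.8]{LP}.
\end{rmk}

\section{Difference arrays and the strangeness-index of high order SiDEs}
\label{sec5}

The \emph{difference array} of level $s$ at time $n$, the discrete version of
Campbell's derivative array \cite{Cam}, is the coefficient matrix of the
equations \eqref{side} at the times $n,\dots,n+s$. Keep only its columns for
$x(n+j+1),\dots,x(n+s+k)$. By \eqref{E}, the first blocks of the vectors in the
left kernel of this submatrix form $\cE^s_{n,j}$. So the form \eqref{form} at
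time $n$ can be computed from any array of level $s\ge\ell_n$. In this section
we study
\[
\ell:=\sup_{n\ge0}\ell_n\in\N_0\cup\{\infty\}.
\]
We first give a stopping rule. Unlike the one in \cite[Algorithm~2]{LP}, it
does not rely on unique solvability.

\begin{proposition}\label{stop}
We have $\ell\le s$ if and only if $\cE^s_{n,j}=\cE^{s+k}_{n,j}$ for all $n$
and $j$.
\end{proposition}

\begin{proof}
Necessity is clear. For sufficiency, suppose that
$\cE^{s'}_{n,j}=\cE^s_{n,j}$ for all $n,j$ and some $s'\ge s+k$. We prove the
same for $s'+1$. Let $N=n+s'+1$, $p\in\cV_{[n,N]}$ and $\lead p\le n+j$.
Deleting the component $p_n$ leaves a remainder in $\cV_{[n+1,N]}$ with leading
time at most $n+k$.

For $i=1,\dots,k$ in turn, the component of the current remainder at time $n+i$
lies in $\cE^{s'}_{n+i,k-i}=\cE^s_{n+i,k-i}$. Cancel it by subtracting a
multiplier in $\cV_{[n+i,n+i+s]}$ with leading time at most $n+k$. This keeps
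the support within $[n+i+1,N]$. The final remainder $p'$ is null by
\eqref{null}. Hence $p-p'\in\cV_{[n,n+s+k]}$ has the same component at time $n$
and the same leading time as $p$. So $p_n\in\cE^{s+k}_{n,j}=\cE^s_{n,j}$.
\end{proof}

We now compare $\ell$ with the strangeness-index. Call a system \emph{block
triangular} if every $\Lambda_{n,j}$ has full row rank. This form is reached by
scaling at each time with a basis of $\R^{1,m}$ adapted to the chain
$\cE^0_{n,-1}\subseteq\dots\subseteq\cE^0_{n,k}$. Block triangular systems have
the following property.
\begin{enumerate}
\item[(B)] The order of a nontrivial combination of equations at one time is
the largest order of the equations that occur in it.
\end{enumerate}
For $k=2$, the procedure below is \cite[Algorithm~1]{LP}, with block sizes that
may depend on $n$ and without requiring orthogonal matrices.

\begin{algorithm}[H]
\caption{Index reduction without rank assumptions}\label{alg}
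\begin{algorithmic}[1]
\State Scale the system pointwise to block triangular form, and set $i=0$.
\State If the system is in strangeness-free form, set $\mu=i$ and stop.
\State Let $G_{n,j}$ be the block of equations of order $j$ at time $n$. For
all $n$ and $1\le j\le k$ simultaneously, put
$K=[\Lambda_{n+1,j-1}^T\ \cdots\ \Lambda_{n+j,0}^T]^T$. Choose a nonsingular
matrix $\sm{S\\Z}$ such that the rows of $Z$ form a basis of
$\{z: z\Lambda_{n,j}\text{ lies in the row space of }K\}$, and choose
$Y=[Y_1\ \cdots\ Y_j]$ with $Z\Lambda_{n,j}+YK=0$. Replace $G_{n,j}$ by
$SG_{n,j}$ and $ZG_{n,j}+\sum_{a=1}^jY_aG_{n+a,j-a}$.
\State Scale pointwise to block triangular form, increase $i$ by one, and go to
Step~2.
\end{algorithmic}
\end{algorithm}

A \emph{run} is an execution with particular choices. We put $\mu=\infty$ if it
does not stop. In contrast to $\ell$, the number $\mu$ can depend on the run,
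even for constant coefficients.

\begin{example}
Consider
\[
x_1(n+2)+x_3(n)=f_1(n),\quad x_1(n+1)+x_2(n)=f_2(n),\quad x_1(n)=f_3(n).
\]
The first pass turns the second left-hand side into $x_2(n)$. If it cancels
$x_1(n+2)$ by the third equation, then $\mu=1$. If it uses the second equation
instead, the first left-hand side becomes $-x_2(n+1)+x_3(n)$, and $\mu=2$.
\end{example}

Let $P^i$ be the forward matrix accumulated after $i$ passes. For each $t$,
Step~3 acts by a nonsingular matrix on the finitely many rows with leading time
$t$, and it multiplies the heads of a block by $\sm{S\\Z}$. So every $P^i$ is
admissible. Its rows have order at most $k$ and use at most $ki$ shifts. Let
$\cF^i_t$ be the span of the rows of $P^i$ with leading time at most $t$, null
rows included.

\begin{lem}\label{step}
We have $\cF^i_t\subseteq\cF^{i+1}_t$. If $p\in\cF^i_t$ and $\lead p<t$, then
$p\in\cF^{i+1}_{t-1}$.
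\end{lem}

\begin{proof}
Step~3 replaces the rows with leading time $t$ by rows of two kinds, with the
same total span. The rows formed with a matrix $Z$ have leading time less than
$t$. The others have as coefficients of $x(t)$ the rows of $\Lambda_{t,0}$ and
of $S_j\Lambda_{t-j,j}$, $j\ge1$, where $S_j$ is the matrix $S$ chosen for
$G_{t-j,j}$.

These coefficients are independent. Indeed, let
$z_0\Lambda_{t,0}+\sum_{j\ge1}z_jS_j\Lambda_{t-j,j}=0$, and let $j$ be maximal
with $z_j\ne0$. Block triangularity excludes $j=0$. For $j\ge1$, the vector
$z_jS_j$ would lie in the row space of the corresponding $Z$, which is
impossible.

So every $p\in\cF^i_t$ is a combination of rows present after Step~3 with
leading time at most $t$. If $\lead p<t$, then no row with leading time $t$
occurs. By (B), each row present after Step~3 is a combination of rows of
$P^{i+1}$ with no larger leading time. Both claims follow.
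\end{proof}

\begin{thm}\label{index}
For every SiDE \eqref{side} and every run of Algorithm~\ref{alg},
\begin{equation}\label{ineq}
\ell/k\le\mu\le\ell+k-1 .
\end{equation}
In particular, the run stops if and only if $\ell<\infty$. Furthermore, $\mu=0$
if and only if $\ell=0$. Every pair of positive integers satisfying
\eqref{ineq} is realized by a run on a square system with constant
coefficients.
\end{thm}

\begin{proof}
If $\mu<\infty$, then $P^\mu$ is a reduction that uses at most $k\mu$ shifts.
So $\ell\le k\mu$ by Theorem~\ref{main}\,iii). If $\ell=0$, then $P^0$ satisfies
Lemma~\ref{crit}\,c) by (B), so $\mu=0$.

Now let $\ell<\infty$, and suppose that the run performs $i=\ell+k-1$ passes. We
verify Lemma~\ref{crit}\,c) for $P^i$. The case $j=k$ is trivial. For $j<k$,
every element of $\cE_{n,j}$ equals $p_n$ for some $p\in\cV_{[n,n+\ell]}$ with
$\lead p\le n+j$. This $p$ is a combination of rows of $P^0$ at the times
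$n,\dots,n+\ell$. Among these, only the rows of order $k$ at time $n+\ell$ have
leading time $n+\ell+k$. They do not occur, since $\lead p<n+\ell+k$ and
$\Lambda_{n+\ell,k}$ has full row rank. So $p\in\cF^0_{n+i}$, and $i$
applications of Lemma~\ref{step} give
\[
p\in\cF^i_{n+\max\{j,0\}}.
\]
By Lemma~\ref{adm}, the expansion of $p$ in the rows of $P^i$ contains only
rows at times $\ge n$. If $j\ge0$, then $p_n$ is therefore a combination of
heads of rows of order at most $j$. If $j=-1$, the only non-null rows that could
occur are those of order $0$ at time $n$. They are excluded because $pL=0$ and
$\Lambda_{n,0}$ has full row rank. Thus $P^i$ is a reduction, and
$\mu\le\ell+k-1$.

For sharpness we use the following observation. If a reduction has no null
rows, then by Lemmas~\ref{adm} and \ref{crit}\,b) a multiplier
$p\in\cV_{\ge n}$ with $\lead p\le n$ is determined by $p_n$. So a row of order
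$0$ at time $n$ that uses exactly $s$ shifts forces $\ell_n\ge s$.

Let positive integers $\mu,\ell$ satisfy \eqref{ineq}. If $\mu\le\ell$, write
$\ell=a_1+\dots+a_\mu$ with $1\le a_i\le k$, and take
\[
x_0(n)=f_0(n),\qquad x_{i-1}(n+a_i)+x_i(n)=f_i(n)\quad(1\le i\le\mu).
\]
In the run whose scalings are permutations, pass $i$ only turns equation $i$
into an equation for $x_i(n)$. The run stops after $\mu$ passes. The equation
for $x_\mu(n)$ uses exactly $\ell$ shifts, and no equation uses more.

If $\mu>\ell$, put $h=\mu-\ell+1\le k$, and take
\begin{gather*}
y_i(n+i-1)=f_i(n)\quad(1\le i\le h),\qquad
\sum_{i=1}^hy_i(n+i)+x_1(n)=g_1(n),\\
x_{i-1}(n+1)+x_i(n)=g_i(n)\quad(2\le i\le\ell).
\end{gather*}
Again let the scalings be permutations. The first $h$ passes cancel
$y_h(n+h),\dots,y_1(n+1)$, one at a time, and yield
$x_1(n)=g_1(n)-\sum_if_i(n+1)$. The next $\ell-1$ passes yield equations for
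$x_2(n),\dots,x_\ell(n)$. So the run stops after $h+\ell-1=\mu$ passes. The
equation for $x_\ell(n)$ uses exactly $\ell$ shifts, and no equation uses more.

In both cases, the observation and Theorem~\ref{main}\,iii) give $\ell_n=\ell$
for all $n$.
\end{proof}

\begin{rmk}
For $k=2$, the number $\lceil\ell/2\rceil$ is the counterpart of the
shift-index of \cite[Definition~5.2]{LP}, and the left inequality in
\eqref{ineq} corresponds to \cite[Proposition~5.3]{LP}. The right inequality is
its converse. The theorem also shows that the estimate $2\mu$ in
\cite[Theorem~3.8]{LP} can be as large as $2\ell+2$, and no larger.
\end{rmk}

Next we bound $\ell$ by the size of the system. The hypothesis of the following
theorem holds with $T=1$ under the constant rank assumptions of \cite{LP}. It
also holds for arbitrary $T$-periodic coefficients, since all choices can then
be made periodically.

\begin{thm}\label{periodic}
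Suppose that, in some run, the number of rows of each order in each $P^i$ is
$T$-periodic in $n$. Then the run stops, and its output uses at most $k(Tm-1)$
shifts. In particular, $\ell\le k(Tm-1)$. If $k$ and $T$ are coprime, equality
holds for some $T$-periodic system.
\end{thm}

\begin{proof}
For a row $b$, let $o(b)$ be the maximum of its order and $0$. Let $\sigma_i$
be the sum of $o(b)$ over the $Tm$ rows of $P^i$ in one period. For $j\ge0$, let
$\cD^i_{n,j}$ be the span of the heads of the rows of $P^i$ at time $n$ of order
at most $j$. Lemmas~\ref{adm} and \ref{step} give
$\cD^i_{n,j}\subseteq\cD^{i+1}_{n,j}$, with equality for $j\ge k$. By counting,
\begin{equation}\label{drop}
\Delta_i:=\sigma_i-\sigma_{i+1}
=\sum_{n=0}^{T-1}\sum_{j=0}^{k-1}
\bigl(\dim\cD^{i+1}_{n,j}-\dim\cD^i_{n,j}\bigr).
\end{equation}
If the system is not in strangeness-free form, then $Z$ is nonempty for some
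block $G_{n,j}$. This produces a row of order less than $j$ whose head is not
in $\cD^i_{n,j-1}$, so $\Delta_i\ge1$. Hence the run stops.

Let $j_0$ be the least value of $o(b)$ in $P^0$. We claim that every row $b$ of
$P^i$ uses at most
\begin{equation}\label{claim}
o(b)-j_0+\sigma_0-\sigma_i
\end{equation}
shifts. This is clear for $i=0$. Assume it for $i$, and let $b$ be a row of
$P^{i+1}$ at time $n$. By \eqref{drop} and periodicity, there is a $j$ with
$o(b)\le j\le o(b)+\Delta_i$ and $\cD^{i+1}_{n,j}=\cD^i_{n,j}$. Thus
$b_n\in\cD^i_{n,j}$.

The row $b$ is a combination of the rows at time $n$ present after Step~3.
Their heads are independent, and those that come from blocks of order at most
$j$, null rows included, span $\cD^i_{n,j}$. So only these occur. Consequently,
$b$ is a combination of rows $b'$ of $P^i$, at times $n'$, with
\[
n'+o(b')\le n+j\le n+o(b)+\Delta_i.
\]
By \eqref{claim}, each $b'$ vanishes after the time
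$n+o(b)-j_0+\sigma_0-\sigma_{i+1}$. This proves the claim. Since
$o(b)\le\sigma_i$ for the rows of $P^i$, the number \eqref{claim} is at most
$\sigma_0-j_0\le k(Tm-1)$.

For sharpness, take Example~\ref{ex2} with $d=m$. Let $E_n$ be the nilpotent
Jordan block of size $m$ if $T$ divides $n$, and the identity otherwise. If $k$
and $T$ are coprime, then $\Pi_{k,i}$ first vanishes at $i=Tm$. So
$\ell_k=k(Tm-1)$.
\end{proof}

Under arbitrary switching, a bound linear in the dimension is no longer true,
even if the index is always finite.

\begin{thm}\label{switched}
Let $m=d$, and let $\cS$ be a nonempty set of tuples $(A^{(0)},\dots,A^{(k)})$.
Assume that every SiDE whose coefficient tuple lies in $\cS$ at each time is
solvable for all $f$ and has $\ell<\infty$. Then all these SiDEs satisfy
$\ell<kd\,2^{kd}$. For every $k$ and every even $d$, there is a finite set
$\cS$ satisfying the assumption for which $\ell=k(2^{d/2}-1)$ occurs.
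\end{thm}

\begin{proof}
See \ref{app}.
\end{proof}

\section{Conclusion}

Every linear SiDE and every descriptor system \eqref{desc} has a
strangeness-free form, provided that the block sizes and the number of shifts
may depend on time. The least number of shifts is determined by the difference
arrays. For SiDEs it is tied to the strangeness-index by the sharp inequalities
\eqref{ineq}.

Two limitations should be kept in mind. For general coefficients, $\ell_n$
cannot be determined from finitely many of them, as Example~\ref{ex2} shows
already for $d=1$. A computation therefore needs global information, such as
that used in Proposition~\ref{stop} or in Theorems~\ref{periodic} and
\ref{switched}. Also, all rank decisions here are exact, and we make no claim
about their behavior under rounding errors.

\appendix

\section{Proof of Theorem \ref{switched}}\label{app}

The upper bound uses Lov\'asz's exterior power argument \cite{Lov}. This
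argument is known to give exponential bounds for rank drops in matrix products,
see \cite[Corollary~6.3]{Bea}; here we apply it to difference arrays. The lower
bound uses a 1-cross intersecting set pair system of size $2^q$, as in
\cite[Section~1.1]{FGK}.

\medskip\noindent\textbf{Upper bound.}
Since the systems are solvable for all $f$, they have no nonzero null
multipliers. For a word $w$ of length $|w|$ over $\cS$, write the coefficient
matrix of the corresponding $|w|$ consecutive block equations as $[C_w\ H_w]$,
where $C_w$ consists of the first $kd$ columns. This matrix has full row rank,
and $H_w$ is square. So the corank $h(w)$ of $H_w$ is at most $kd$. Put $h=0$
for the empty word, and let $h^*=\max_wh(w)$. If $w$ lists the coefficients of
a system at the times $n,\dots,n+s$, then
\begin{equation}\label{hdim}
h(w)=\dim\{p\in\cV_{[n,n+s]}:\ \lead p\le n+k-1\}.
\end{equation}
If $h^*=0$, this gives $\ell=0$. So assume $h^*\ge1$.

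For words $v,w$ we have $H_{vw}=\sm{H_v&0\\C_wR_v&H_w}$. Here $R_v$ maps
$(x(k),\dots,x(|v|+k-1))$ to $(x(|v|),\dots,x(|v|+k-1))$, with
$x(0),\dots,x(k-1)$ taken to be zero. Let $X_v$ be $R_v$ times a basis matrix
of the kernel of $H_v$, and let $Y_w$ be a basis matrix of the left kernel of
$H_w$ times $C_w$. Then $X_v$ has $kd$ rows and $Y_w$ has $kd$ columns. A vector
$\xi\in\ker H_v$ extends to a kernel vector of $H_{vw}$ exactly when
$C_wR_v\xi$ lies in the range of $H_w$. Therefore
\begin{equation}\label{concat}
h(vw)=h(v)+h(w)-\rank(Y_wX_v)\ge\max\{h(v),h(w)\}.
\end{equation}

Call $w$ \emph{deficient} if $h(w)<h^*$. We show that deficient words have
bounded length. Otherwise, take deficient words $w_i$ with $|w_i|\to\infty$ and
a word $v$ with $h(v)=h^*$, and consider the system $w_1vw_2v\cdots$. It has
$\ell<\infty$. Apply Lemma~\ref{crit}\,b) to the reduction of
Theorem~\ref{main}, which has no null rows. Every $p\in\cV_{\ge n}$ with
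$\lead p\le n+k-1$ is a combination of rows at the times $n,\dots,n+k-1$, so it
lies in $\cV_{[n,n+k-1+\ell]}$. By \eqref{hdim}, $h(w_iv)=h(w_i)<h^*$ once
$|w_i|\ge k+\ell$. This contradicts \eqref{concat}.

Let $w$ be a deficient word of maximal length $N$. In any of our systems, the
nested spaces in \eqref{hdim} have dimension $h^*$ for all $s\ge N$, so they
coincide. Hence $\ell\le N$.

To bound $N$, write $w=v_iv_i'$ with $|v_i|=i$, for $0\le i\le N$. By
\eqref{concat}, $h(v_i)$ is nondecreasing and $h(v_i')$ is nonincreasing in $i$,
and both lie in $[0,kd-1]$. So the pair $(h(v_i),h(v_i'))$ takes at most
$2kd-1$ values. Let $I$ be the set of indices at which it takes one given
value. By \eqref{concat}, $\rho:=\rank(Y_{v_i'}X_{v_i})$ is the same for all
$i\in I$. If $i>j$ lie in $I$, then $v_iv_j'$ is longer than $w$ and so is not
deficient. Hence $\rank(Y_{v_j'}X_{v_i})<\rho$.

If $\rho=0$, this forces $|I|=1$. Otherwise, by the Cauchy--Binet formula, we
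can choose for each $i\in I$ a row $\eta_i$ of the $\rho$th compound matrix of
$Y_{v_i'}$ and a column $\xi_i$ of the $\rho$th compound matrix of $X_{v_i}$
with $\eta_i\xi_i\ne0$. The same formula gives $\eta_j\xi_i=0$ for $i>j$. So
the matrix $(\eta_j\xi_i)$ is triangular and nonsingular, and
$|I|\le\binom{kd}{\rho}\le2^{kd-1}$. Altogether,
$N+1\le(2kd-1)2^{kd-1}$, which proves $\ell<kd\,2^{kd}$.

\medskip\noindent\textbf{Lower bound.}
Let $d=2q$ and $M=2^q$, and number the binary strings of length $q$ by
$1,\dots,M$. Let $\mathcal A_i$ be the set of the $q$ nonempty prefixes of
string $i$. Let $\mathcal B_i$ arise from $\mathcal A_i$ by changing the last
digit of each prefix. Then $\mathcal A_i\cap\mathcal B_i=\emptyset$. For
$i\ne j$, the set $\mathcal A_j\cap\mathcal B_i$ has exactly one element, namely
the prefix of string $j$ that ends at the first position where the two strings
differ.

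Assign vectors in $\R^d$ to the nonempty strings of length at most $q$, so that
any $d$ of them are independent. Let the columns of $U_i\in\R^{d,q}$ be the
vectors of $\mathcal A_i$. Let $W_i\in\R^{q,d}$ annihilate the vectors of
$\mathcal B_i$ and satisfy $W_iU_i=I$. For $i\ne j$, the range of $U_j$ meets
the kernel of $W_i$ in a line. So $W_iU_j$ has rank $q-1$, and its adjugate has
the form $yz^T$ with $y,z\ne0$.

Choose a nonsingular $G\in\R^{q,q}$ such that $z^TG^{-a}y\ne0$ for all $a\ge1$
and for each $y$ and each $z$ among these finitely many vectors. Such a $G$
exists. Indeed, each polynomial $X\mapsto z^TX^ay$ is nonzero, as its derivative
at $X=I$ shows, and countably many zero sets of nonzero polynomials have
measure zero.

Let $\cS$ consist of the coefficient tuples of Example~\ref{ex2} with
\[
E^{(i)}=U_iGW_{i+1},\qquad1\le i<M .
\]
A product $E^{(i_1)}\cdots E^{(i_N)}$ has the same rank as
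\[
G\,(W_{i_1+1}U_{i_2})\,G\cdots(W_{i_{N-1}+1}U_{i_N})\,G .
\]
If each index is one more than the preceding one, this rank is $q$. Otherwise,
the matrix has the form $G^{a_0}K_1G^{a_1}\cdots K_sG^{a_s}$, with $s\ge1$, all
$a_i\ge1$, and each $K_i$ one of the above matrices of rank $q-1$. It is then
singular, and its adjugate is a nonzero multiple of
\[
G^{-a_s}y_sz_s^T\,G^{-a_{s-1}}\cdots y_1z_1^T\,G^{-a_0}\ne0 .
\]
So its rank is exactly $q-1$.

Thus all products of at least $M$ factors have rank $q-1$, while
$E^{(1)}\cdots E^{(M-1)}$ has rank $q$. By Example~\ref{ex2} and
Corollary~\ref{solv}, every system over $\cS$ is solvable for all $f$ and has
$\ell\le k(M-1)$. Equality holds when $E_{(i-1)k}=E^{(i)}$ for $1\le i<M$.
\hfill$\square$

\end{document}
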